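# Guessing Cost of Data Repair: Tight Bounds for Long LDPC Codes Near Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A storage node protected by a low density parity check (LDPC) code is repaired by guessing which helpers can be reached, and a missing helper may have to be rebuilt first. We determine the cost of this process near capacity. Helpers are unavailable independently with a fixed probability $\epsilon$, check degrees are at least three, and check relations are used one at a time. The block length tends to infinity first, so the neighborhood of the lost node is a tree. Let $\delta$ be the relative gap between the design redundancy and $\epsilon$.

We prove that every Tanner graph of sufficiently large girth needs a download budget of $\exp(\Omega(\delta^{-1/2}))$ to complete all but a fraction $\delta$ of its repairs, even if the available nodes are known. For standard irregular ensembles we find the exact exponent. For every $\rho>0$, the smallest $\rho$-th moment of the number of contacts, over all degree distributions and all adaptive strategies without a back-up, is
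$$\exp\big(\rho\,(3\pi/2+o(1))/\sqrt\delta\big).$$
Knowing the available nodes in advance does not improve this exponent.

## I. Introduction

In a guessing problem, an unknown object is found through a sequence of yes/no questions, and a strategy is judged by the moments of the number of questions. Massey [1] related the mean to Shannon entropy, and Arikan [2] showed that Rényi entropy gives the exponent of every positive moment.

Arslan and Haytaoglu [3] attached costs to the guesses and applied the model to cellular storage. There, a lost symbol of a long LDPC code is regenerated without knowing which nodes can be reached, and a base station serves as a back-up. They found the best order of the check relations in a single pass, under a condition on the back-up cost. For several passes, they studied one protocol through a modified density evolution. This leaves open the cost of the best multi-pass strategy, and how it depends on the redundancy of the code.

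### A. Background and Past Work

LDPC ensembles approach the capacity of the erasure channel under linear-time decoding [4], [5]. When all helpers are present, one check relation repairs a symbol, which makes these codes attractive for storage [6]. In that setting, Mazumdar, Chandar and Wornell [7] showed that the optimal locality at gap $\delta$ is $\Theta(\log(1/\delta))$.

Less is known when helpers are also missing. Sason and Wiechman [8] used the area theorem [9] to prove that $\Omega(1/\delta)$ decoding iterations are needed, as Khandekar and McEliece [10] had conjectured. Their LDPC bound concerns standard ensembles with a non-vanishing fraction of degree-two nodes. For those ensembles it implies $\Omega(1/\delta)$ downloads, the strongest earlier lower bound we know. Contacting the whole neighborhood used by these iterations has a cost exponential in $1/\delta$.

The size of a smallest repair obeys a min-plus recursion on a random tree. Montanari and Semerjian [11] studied such a recursion near a fixed threshold with methods of statistical physics. Auffinger and Cable [12] solved Pemantle's critical min-plus binary tree. The factor $\pi^2/6$ in our calculations has the same origin as in theirs.

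### B. Motivating Example and Contribution

Suppose that a tenth of the phones in a cell are unreachable, and that slightly more than a tenth of the storage is redundancy. An LDPC code must then have large check degrees, so a typical check of the lost symbol involves several unreachable phones. The newcomer can try to rebuild their symbols, but each attempt raises the same problem again.

In comparison, separate maximum distance separable blocks of length $O(\delta^{-2}\log(1/\delta))$ complete all but a fraction $\delta$ of the repairs, by Hoeffding's inequality. We show that tree-like codes are far more expensive. In the model of Section II, we prove the following.

1. Every Tanner graph needs a budget of $\exp(\Omega(\delta^{-1/2}))$ downloads on its computation trees. This covers protograph, multi-edge-type and spatially coupled codes of large girth without punctured nodes.
2. For standard irregular ensembles, the constant in the exponent is at least $3\pi/2$.
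3. An explicit ensemble and a single strategy attain $3\pi/2$ for all moments, without knowing the available nodes.

We borrow several tools. The first bound uses the Bethe potential [13] and Horton–Strahler orders, whose relation to Newton's method is due to Esparza, Kiefer and Luttenberger [14]. Our ensemble perturbs Shokrollahi's check-regular sequence [5]. Our search follows one large branch at a time, as in the proof search of Beame and Pitassi [15]. We also use an inequality of Grimmett and Piza [16], whose short proof is included.

### C. Organization

Section II defines the problem and Section III states the bounds. Section IV describes the code and the protocol, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

The probability $\epsilon\in(0,1)$ is fixed, and constants may depend on it. We write $(z)^+=\max\{z,0\}$, and $\|X\|_\rho=\mathbb E[X^\rho]^{1/\rho}$ for $X\ge0$. Degree distributions are polynomials. As in [3], $\Lambda$ and $\Phi$ are the variable and check distributions from the node perspective. Their edge-perspective versions are $\lambda=\Lambda'/\Lambda'(1)$ and $\phi=\Phi'/\Phi'(1)$.

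## II. Problem Statement and Guessing Strategies

A Tanner graph has $n$ variable nodes, each storing one symbol, and $m$ check nodes. Throughout, **all check degrees are at least three**. The design rate is $R=1-m/n$, which for an ensemble equals $1-\Lambda'(1)/\Phi'(1)$.

The neighborhood of the lost node $o$ is a rooted tree of one of two kinds.

- For a *given graph*, $o$ is a uniform variable node. The tree is its computation tree, formed by the non-backtracking walks from $o$.
- For a *standard ensemble*, the tree is the usual long block length limit [17]. The number of child checks has generating function $\Lambda$ at the root and $\lambda$ at other variable nodes. The number of children of a check has generating function $\phi$.

The root is unavailable. Every other variable node of the tree is unavailable independently with probability $\epsilon$. The *helpers* of a variable node are the children of its child checks. Depth counts generations of variable nodes.

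**Definition 2.1.** A *partial repair tree* of $v$ is a finite tree of one of two forms. It is either the single leaf $v$, or it consists of $v$, one child check, and a partial repair tree of each child of that check. It is a *repair tree* if all its leaves are available. The least number of leaves in a repair tree of $v$ is denoted by $S_v$, with $S_v=\infty$ if there is none.

Thus $S_o$ is the download cost when the available nodes are known.

**Definition 2.2.** A *guessing strategy* $\mathcal G$ knows the graph and contacts nodes adaptively, possibly at random. Each contact reveals whether one node is available. The strategy stops when the contacted nodes include the leaves of a repair tree of $o$, or when it calls the back-up. Its *guessing cost* $C_{\mathcal G}$ is the number of contacts.

Whenever the back-up is not called, $C_{\mathcal G}\ge S_o$.

**Example.** Suppose that $o=a+b$ and $b=c+d$, and that $b$ is the only unavailable helper. The repair tree has leaves $a,c,d$. A strategy that contacts $a,b,c,d$ pays four contacts for three downloads.

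If the back-up serves a fraction $\beta$ of the repairs, the code must cover a fraction $\epsilon(1-\beta)$ of the symbols. We therefore define the gap
$$\delta_\beta=1-\frac{\epsilon(1-\beta)}{1-R}.\tag{1}$$
If $\delta_0\le\delta$ with $\delta\ge0$, then $\delta_\beta\le\delta+\beta$.

**Remark 2.1.** For a budget of $B$ downloads, the tree model is exact when the girth exceeds $4B$. Indeed, $t$ successive relations that start from $B$ symbols span at most $B+2t$ nodes and at least $3t$ edges. The girth forces $t<B$, and the relations form a forest. For long random codes, the model is asymptotically exact for repairs that use a bounded number of relations.

## III. Bounds on the Guessing Cost of Repair

### A. Lower Bounds

**Theorem 3.1.** *There is $c_\epsilon>0$ with the following property. Take any Tanner graph with check degrees at least three and any $B\ge2$. Let $\beta=\Pr(S_o>B)$ on its computation trees. Then*
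$$1-R\ \ge\ \epsilon(1-\beta)+\frac{c_\epsilon(1-\beta)^3}{\ln^2B}.$$
*In particular, $\ln B=\Omega(\delta_\beta^{-1/2})$ whenever $\beta\le1/2$.*

*Proof.* See Appendix A. ∎

The constant does not depend on the degrees or on the structure of the graph. For standard ensembles we obtain its best value.

**Theorem 3.2.** *For a standard ensemble with check degrees at least three, let $\beta=\Pr(S_o>B)$. As $B\to\infty$, uniformly over these ensembles,*
$$\delta_\beta\ \ge\ \frac{9\pi^2/4-o(1)}{\ln^2B}.$$

*Proof.* See Appendix B. ∎

The proof rests on a geometric observation. A check improves the repair of a neighbor only if that neighbor's cost without the check exceeds the sum of the other incoming costs. A check whose incoming costs can be the sides of a polygon is therefore wasted. At most a fraction $\delta_\beta$ of the checks can be wasted, so the costs must be spread over many scales.

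### B. Upper Bound and Guessing Cost Exponent

**Theorem 3.3.** *For every sufficiently small $\delta>0$, there are a check-regular standard ensemble with $\delta_0\le\delta$ and a strategy $\mathcal G$ that never calls the back-up, such that for every fixed $\rho>0$,*
$$\frac1\rho\ln\mathbb E[C_{\mathcal G}^\rho]\le\frac{3\pi/2+o(1)}{\sqrt\delta}\qquad(\delta\to0).$$

*Proof.* The construction is in Section IV, and its cost is computed in Appendix F. ∎

**Corollary 3.4.** *For every $\epsilon\in(0,1)$ and $\rho>0$,*
$$\lim_{\delta\to0}\sqrt\delta\,\inf\frac1\rho\ln\mathbb E[C_{\mathcal G}^\rho]=\lim_{\delta\to0}\sqrt\delta\,\inf\frac1\rho\ln\mathbb E[S_o^\rho]=\frac{3\pi}2.$$
*Both infima range over standard ensembles with check degrees at least three and $\delta_0\le\delta$. The first also ranges over strategies without a back-up.*

*Proof.* If $\|S_o\|_\rho$ is finite, take $B=\delta^{-2/\rho}\|S_o\|_\rho$. Markov's inequality gives $\beta\le\delta^2$. Theorem 3.2 then gives $\ln B\ge(3\pi/2-o(1))/\sqrt{\delta+\delta^2}$. Combine this with $C_{\mathcal G}\ge S_o$ and Theorem 3.3. ∎

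**Remark 3.1.** Theorem 3.2 is also sharp when the back-up is used often. Leave any fixed fraction of the nodes uncoded and serve them from the back-up. Protect the other nodes as in Theorem 3.3, and stop after $\delta^{-2}\mathbb E[C_{\mathcal G}]$ contacts. The resulting gap (1) is at most $\delta+\delta^2$.

## IV. A Data Regeneration Protocol That Attains the Exponent

Fix $\sigma\in(0,1/2)$ and an integer $\nu\ge1$. Let $\theta\to0$, and put $L=\ln(1/\theta)$ and $\eta=L^{-2}$. Constants here and in Appendices C–F may depend on $\sigma$ and $\nu$.

### A. The Code Ensemble

Put $r=\lceil\frac54L/\ln\frac1{1-\epsilon}\rceil$, $\phi(z)=z^r$ and $Y(x)=1-(1-x)^r$. Define
$$\xi(y)=1-(1-y)^{1/r}=\sum_{k\ge1}\xi_ky^k,\qquad \gamma(y)=(1-y)^{-2/3}-(1-y)^\nu=\sum_{k\ge1}\gamma_ky^k.$$
Note that $\xi$ is the inverse of $Y$. Set
$$\epsilon\lambda(y)=\sum_{k=1}^N\Big(\xi_k-\frac\theta r\gamma_k\Big)y^k.$$
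Here $N$ is the first index at which the coefficients add up to at least $\epsilon$, and the last coefficient is lowered to make $\lambda(1)=1$. A non-root node has at most $D=Nr$ helpers. Finally, put
$$g=\xi-\epsilon\lambda,\qquad G(x)=\min\{g(Y(x)),\,\theta^{2/3}/r\}.$$

**Lemma 4.1.** *For small $\theta$, $\lambda$ is a degree distribution with $N=\Theta(\theta^{-5/4})$, $r\epsilon\lambda'(0)\le1-\theta$ and $\delta_0\le(3+o(1))\theta$. The function $g$ is nonnegative and nondecreasing, and $G(x)\ge\frac\theta2\min\{x,1/r\}$. Moreover,*
$$\int_0^\epsilon\sqrt{\frac r{(1-x)G(x)}}\,dx\le\frac{I_\nu+o(1)}{\sqrt\theta},\qquad I_\nu=\int_0^\infty\frac{du}{\sqrt{e^{2u/3}-e^{-\nu u}}},\tag{2}$$
*and $I_\nu\to3$ as $\nu\to\infty$.*

*Proof.* See Appendix C. ∎

### B. Planning a Repair

A *test* is a procedure that starts at a non-root variable node $v$, examines only the subtree of $v$, and accepts or rejects. It always accepts an available $v$. Its random choices are attached to the nodes once and for all, so its answers at the helpers of a node are independent and identically distributed. A *repair test* accepts only after contacting the leaves of a repair tree of $v$. The cost of a test is its worst-case number of contacts, unless stated otherwise.

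**Lemma 4.2.** *Let $\theta^3\le x'<x\le\epsilon$, and put*
$$K=\left\lceil\frac{x-x'}{(1-\sigma)\eta}\sqrt{\frac{\pi^2r}{12(1-x)G(x')}}\right\rceil.\tag{3}$$
*Let $\mathcal A$ be a test with rejection probability at most $x$ and cost at most $B\ge1$. For small $\theta$, there is a test with rejection probability $x'$ and cost at most $Be^{O(LK)}$. On acceptance, it returns a partial repair tree of depth at most $\theta^{-9}$. This tree has at most $e^{\eta K+O(L)}$ leaves, all accepted by $\mathcal A$.*

*Proof.* See Appendix D. ∎

The returned tree has the right size, but the search calls $\mathcal A$ far too often. We therefore run the search with a cheap test that predicts the success of an expensive one.

**Lemma 4.3.** *Let $\mathcal R$ be a repair test with rejection probability at most $x>0$. Suppose that $w\ge L^{-9}$ and $x+w<1$. There are $\ell=L^{O(1)}$ and a test $\mathcal S$ with cost at most $D^\ell$ and rejection probability at most $x+w$, with the following property. Run $\mathcal S$ at $v$, and run $\mathcal R$ at all descendants of $v$ at depth $\ell$. The probability that $\mathcal S$ accepts but these runs yield no repair tree of $v$ is at most $\exp(-\theta^{-10})$.*

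*Proof.* See Appendix E. ∎

### C. The Protocol

Put $J=\lceil L^8\rceil$, $W=\epsilon/J$ and $w=\sigma W$. We construct repair tests $\mathcal R_J,\dots,\mathcal R_1$, where $\mathcal R_j$ rejects with probability at most $jW+w$. The test $\mathcal R_J$ simply contacts its node. Given $\mathcal R_{j+1}$ and its predictor $\mathcal S$ from Lemma 4.3, the test $\mathcal R_j$ has three steps.

1. Apply Lemma 4.2 to $\mathcal S$, with $x=\min\{\epsilon,(j+1)W+2w\}$ and $x'=jW$. Reject if no tree is returned.
2. For each leaf of the returned tree, run $\mathcal R_{j+1}$ at all its descendants at depth $\ell$.
3. Accept if every leaf has been repaired.

The search in the first step never calls $\mathcal R_{j+1}$, so its cost is only additive. Up to small factors, only the sizes of the returned trees multiply across stages. Two inexpensive final phases, given in Appendix F, take the rejection probability to zero.

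## V. Conclusions and Future Work

Under independent outages, the excess redundancy of a tree-like LDPC code decays no faster than $1/\ln^2B$ in the repair budget $B$. This order is attained. For standard ensembles the optimal constant is $9\pi^2/4$, whether or not the available nodes are known.

We have not determined whether structured graphs can improve the constant. The bounds do not cover punctured nodes, graphs with many short cycles, or repairs that use Gaussian elimination over the whole graph. It would be useful to know how the cost passes from polynomial to stretched exponential as the girth grows.

## Appendix A: Proof of Theorem 3.1

Constants $C$ in this appendix depend only on $\epsilon$. We first prove three inequalities that apply to both kinds of nodes. Put $V(u)=u(1-u)$.

**Lemma A.1.** *Let $u_e\in(0,1]$ and $d_e\ge0$ be finitely many numbers, and let $\kappa\in(0,1]$. Define*
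$$P_I=\kappa\prod_{g\notin I}u_g,\quad \ell_e=\sum_{f\ne e}P_{ef}d_f,\quad M=\sum_ed_e^2\ell_e,\quad \Theta=\sum_{\{e,f,g\}}P_{efg}d_ed_fd_g,$$
*where the last sum is over three-element sets. Then*
$$\sum_ed_e\ell_e^2\le\kappa M+6\Theta,\tag{4}$$
$$\sum_eV(u_e)\ell_e^3\le\kappa\sum_eV(P_e)d_e^3+3M+6\Theta,\tag{5}$$
$$\Big(\sum_eP_ed_e\Big)^3\le\sum_eP_e^3d_e^3+3M+6\Theta.\tag{6}$$

*Proof.* Expand and compare coefficients, using $P_I\le P_{I'}\le\kappa$ for $I\subseteq I'$. This gives (4) and (6).

In (5), the coefficient of $d_f^3$ is
$$\sum_{e\ne f}V(u_e)P_{ef}^3\le\kappa P_f^2\sum_{e\ne f}\Big(\frac1{u_e}-1\Big)\le\kappa P_f^2\Big(\frac1{P_f}-1\Big)=\kappa V(P_f).$$
Now take a monomial containing distinct indices $f$ and $g$. Apart from its multinomial factor, its coefficient is at most
$$\sum_{e\ne f,g}(1-u_e)P_{ef}\cdot u_eP_{eg}\le P_g.$$
Here we used $u_eP_{eg}=P_g$ and $\sum_{e\ne f}(1-u_e)P_{ef}\le1$. ∎

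**1) Messages.** A leaf has *order* zero. A repair tree that starts with a check has the largest order among its subtrees, plus one if this maximum occurs at least twice. A tree of order $k$ has at least $2^k$ leaves.

For an edge $e=(v,c)$, the *input* of $c$ along $e$ is the least order of a repair tree of $v$ in the branch that avoids $c$. The inputs of a check are independent. Let $x_e^k$ be the probability that this input exceeds $k$. Let $y_e^k$ be the probability that $v$ has no repair tree of order at most $k$ starting with $c$. These numbers are positive, and $y_e^0=1$. Put
$$x_v^k=\epsilon\prod_{e\ni v}y_e^k.$$

Fix $k\ge0$ and omit it. Write $p_e,q_e,p_v$ for the decreases of $x_e,y_e,x_v$ from $k$ to $k+1$. At a variable node,
$$x_e=\epsilon\prod_{f\ni v,\,f\ne e}y_f.$$
At a check, with all indices ranging over its edges,
$$1-y_e+s_e=\prod_{f\ne e}(1-x_f),\qquad q_e=s_e+\sum_{f\ne e}p_f\prod_{g\ne e,f}(1-x_g).\tag{7}$$
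Here $s_e$ is the probability that the other inputs are all at most $k$, with at least two equal to $k$. The second identity holds because order at most $k+1$ allows one subtree of order $k+1$.

**2) A bound on the total waste.** Define the potential
$$U_k=\sum_c\prod_{e\ni c}(1-x_e)+\sum_ex_e(1-y_e)+\sum_vx_v.$$
Let $t_c$ be the probability that all inputs of $c$ are at most $k+1$, with at least three equal to $k+1$. By (7), the product at $c$ increases by
$$\sum_{e\ni c}p_e(1-y_e+s_e)+\tfrac12\sum_{e\ni c}p_e(q_e-s_e)+t_c.$$
The term of an edge increases by $x_eq_e-p_e(1-y_e)-p_eq_e$.

Let $N_v$ be a sum of independent Bernoulli variables with means $a_e=q_e/y_e$, for $e\ni v$. Then
$$\sum_{e\ni v}x_eq_e=x_v\mathbb EN_v,\qquad\sum_{e\ni v}p_eq_e=x_v\mathbb E[N_v;N_v\ge2],\qquad p_v=x_v\Pr(N_v\ge1).$$
Adding the contributions gives
$$\Omega_k:=U_{k+1}-U_k=\sum_ct_c+\tfrac12\sum_ep_es_e+\tfrac12\sum_v\omega_v,\qquad\omega_v=x_v\mathbb E(N_v-2)^+.$$

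Put $\Omega_{-1}=\sum_c(1-\epsilon)^{\deg c}$, so that $U_0=\Omega_{-1}+\epsilon n$. Take $K=\lfloor\log_2B\rfloor$. Then $\sum_vx_v^K\le\epsilon n\beta$. The first two sums in $U_K$ contribute at most one per check, since that contribution is bounded by the probability that at most one input exceeds $K$. Hence
$$\sum_{k=-1}^{K-1}\Omega_k\le m-\epsilon n(1-\beta).\tag{8}$$

We will prove that
$$\sum_vp_v^3\le C(\Omega_k+\Omega_{k-1}).\tag{9}$$

**3) Applying the lemma.** At a check, take $u_e=1-x_e$, $d_e=p_e$ and $\kappa=1$. Then
$$\ell_e=q_e-s_e,\qquad M\le\sum_{e\ni c}p_e^2q_e,\qquad\Theta\le t_c.$$

At a variable node with $\mathbb EN_v\le3$, take $u_e=y_e$, $d_e=q_e$ and $\kappa=\epsilon$. Then $P_e=x_e$, and the Bonferroni inequalities give
$$p_e\le\ell_e\le p_e+x_e\sum_{\{f,g\}\not\ni e}a_fa_g.$$
Therefore $M\le\sum_{e\ni v}p_eq_e^2+3\Theta$. Also
$$\Theta=x_v\mathbb E\tbinom{N_v}3\le8\exp(3)\,x_v\Pr(N_v\ge3)\le C\omega_v.$$
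For the first inequality, use $\binom N3\le2^N$ and reveal the Bernoulli variables up to the third success. The remaining sum $N'$ satisfies $\mathbb E2^{N'}\le\exp(3)$.

At a variable node with $\mathbb EN_v>3$, we have $x_v\mathbb EN_v\le3\omega_v$ and $x_v\le\omega_v$. There we use the direct bounds
$$\sum_{e\ni v}p_e^2q_e\le3\omega_v,\qquad\sum_{e\ni v}V(y_e)p_e^3\le x_v\sum_{e\ni v}(1-y_e)x_e\le\omega_v,\qquad p_v^3\le\omega_v.$$

**4) Mixed terms.** Sum (4) over the variable nodes and, separately, over the checks. At a check, use $q_e^2\le\ell_e^2+2s_e$. This gives
$$\sum_ep_e^2q_e\le\epsilon\sum_ep_eq_e^2+C\Omega_k,\qquad\sum_ep_eq_e^2\le\sum_ep_e^2q_e+C\Omega_k.$$
Since $\epsilon<1$,
$$\sum_e(p_e^2q_e+p_eq_e^2)\le C\Omega_k.\tag{10}$$
In particular, the terms $M$ and $\Theta$ of step 3 add up to at most $C\Omega_k$.

**5) The terms $s_e$.** Let $\tau_j$ be the probability that exactly $j$ inputs of a given check equal $k$ and the others are smaller. Write $\tau_{\ge j}=\sum_{i\ge j}\tau_i$. We have $(1-\epsilon)s_e\le\tau_{\ge2}$, and $\sum_{e\ni c}x_es_e\le1$ because the corresponding events are disjoint. Thus
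$$\sum_{e\ni c}x_es_e^3\le C\tau_{\ge2}^2\le C(\tau_2^2+2\tau_{\ge3}).$$
If $k=0$, this is at most $C(1-\epsilon)^{\deg c}$.

If $k\ge1$, use the quantities of step $k-1$ in this paragraph. Put $z=\prod_{e\ni c}(1-x_e)$ and $b_e=p_e/(1-x_e)$. Then $\tau_j=zE_j$, where $E_j$ is the $j$-th elementary symmetric polynomial of the $b_e$. Since $E_2\le E_1^2$ and $zE_1\le1$,
$$\tau_2^2\le zE_1E_2=z\sum_{e\ne f}b_e^2b_f+3\tau_3\le\frac1{1-\epsilon}\sum_{e\ni c}p_e^2q_e+3\tau_3.$$
Moreover, $\tau_{\ge3}$ is the term $t_c$ of step $k-1$.

In both cases, using (10) at step $k-1$ when $k\ge1$, we obtain at step $k$
$$\sum_ex_es_e^3\le C\Omega_{k-1}.\tag{11}$$

**6) Cubic terms.** Put $A=\sum_eV(x_e)q_e^3$ and $A'=\sum_eV(y_e)p_e^3$. Summing (5) over the variable nodes gives $A'\le\epsilon A+C\Omega_k$.

At a check, $V(P_e)\le V(y_e)+s_e$. Summing (5) over the checks therefore gives
$$\sum_eV(x_e)(q_e-s_e)^3\le A'+C\Omega_k.$$
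By Minkowski's inequality and (11),
$$A^{1/3}\le(\epsilon A+C\Omega_k)^{1/3}+(C\Omega_{k-1})^{1/3}.$$
Hence $A\le C(\Omega_k+\Omega_{k-1})$. Now $p_v\le\sum_{e\ni v}x_eq_e$ and $x_e^3\le V(x_e)/(1-\epsilon)$, so (6) proves (9).

Finally, the $nK$ numbers $p_v$ for $0\le k<K$ add up to at least $\epsilon n(1-\beta)$. Their cubes add up to at least $n\epsilon^3(1-\beta)^3/K^2$. The theorem follows from (8) and (9). ∎

## Appendix B: Proof of Theorem 3.2

Write $\delta=\delta_\beta$ and $T=\ln B$. It suffices to consider a sequence of ensembles along which $T\to\infty$ and $\delta T^2$ is bounded above, and to prove $\liminf\delta T^2\ge9\pi^2/4$.

**1) The polygon inequality.** Let $S$ have the law of $S_v$ at a non-root node. Let $S'$ be the sum of the values at the children of a check. For $s\ge1$,
$$x(s):=\Pr(S>s)=\epsilon\lambda(\Pr(S'>s)).$$
Put $x_B=x(B)$ and $y_B=\Pr(S'>B)$, so that $\beta=\Lambda(y_B)$.

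The quantile function $Q(u)=\min\{s\ge1:x(s)\le u\}$ is nonincreasing and lower semicontinuous. It is at most $B$ on $[x_B,1)$. We represent the incoming costs at a check as $Q(U_i)$, with independent uniform *marks* $U_i$.

For $u\in[x_B,1)$, define
$$\chi(u)=\max\{y\in[0,1]:\epsilon\lambda(y)\le u\},\qquad h(u)=\Phi'(1-u)-\Phi'(1)(1-\chi(u)).$$
Since $x(Q(u))\le u$, we have $\Pr(S'>Q(u))\le\chi(u)$. Any mark below $u$ forces $S'>Q(u)$, because a check has at least two children. Subtracting the probability of this case gives
$$h(u)\ge\sum_dd\,\Phi_d\Pr\Big(U_1,\dots,U_{d-1}>u,\ \sum_{i<d}Q(U_i)>Q(u)\Big).\tag{12}$$
For a check of degree $d\sim\Phi$, the right side is the density of its smallest mark on the event that its largest cost is less than the sum of the others.

Next,
$$\int_{x_B}^1(1-\chi)\,du=\int_{y_B}^1(\epsilon\lambda(y)-x_B)\,dy=\frac{\epsilon(1-\beta)}{\Lambda'(1)}-x_B(1-y_B).$$
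Using $1-y_B\le\phi(1-x_B)$, we obtain
$$\Pr\big(\mathrm{Bin}(d,x_B)\ge2\big)+\int_{x_B}^1h(u)\,du\le\delta,\qquad d\sim\Phi.\tag{13}$$

**2) Check degrees occupy few scales.** On $[\epsilon,1)$ we have $\chi=1$, so (13) gives $\Phi(1-\epsilon)\le\delta$. Hence $d\to\infty$ in probability. By (13), also $dx_B\to0$ in probability.

Let *class $j$* consist of the degrees in $[2^j,2^{j+1})$, and let $m_j$ be its probability. The classes with $2^{-j-1}<x_B$ have total mass $o(1)$. For every other class, split $[2^{-j-1},2^{-j})$ into the $n_j$ maximal intervals on which $\lfloor\log_2Q\rfloor$ is constant. Then $\sum_j(n_j-1)\le\log_2B$.

The cubes of the lengths of these intervals add up to at least $2^{-3j-3}/n_j^2$. For a degree in class $j$, the probability that three marks lie in one interval and all others exceed $2^{-j}$ is therefore $\Omega(n_j^{-2})$. This event produces a polygon. By (12) and (13),
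$$\sum_jm_j/n_j^2=O(\delta).$$

Fix a small $\alpha>0$. The classes with $n_j\le\alpha^{1/3}T$ have total mass $O(\alpha^{2/3})$. There are $O(\alpha^{-1/3})$ classes with larger $n_j$. Thus the classes with $m_j\ge\alpha$, which we call *heavy*, have total mass at least $1-O(\alpha^{2/3})-o(1)$.

Fix an integer $\Gamma\ge1$, and let $\mathcal U$ be the union of $[2^{-j-\Gamma},2^{-j+\Gamma}]$ over the heavy classes. It consists of a bounded number of dyadic intervals $[u_0,2u_0]$. For each of them, $u_0\to0$ and $x_B/u_0\to0$. In steps 3 and 4, constants may depend on $\alpha$ and $\Gamma$.

**3) Regularity of $h$.** For one such interval and $s\in[1/2,4]$, put
$$a(s)=u_0\Phi'(1-u_0s),\qquad b(s)=u_0\Phi'(1)(1-\chi(u_0s)),\qquad H=a-b.$$
Then $H(s)=u_0h(u_0s)\ge0$ and $\int H\le\delta$. For $0\le i\le3$,
$$|a^{(i)}(s)|=(i+1)!\,s^{-i-1}\Pr(\mathrm{Bin}(d,u_0s)=i+1).$$
These quantities are bounded above, and the heavy class bounds them away from zero.

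The function $b$ is convex, because $\lambda$ is. Any subsequence has a further subsequence along which $a$ converges in $C^2$. Then $b$ has the same limit in $L^1$. By convexity, $b$ and its one-sided derivatives converge uniformly on interior intervals. Consequently, on $[3/4,7/2]$, both $b$ and $-b'$ eventually lie between positive constants.

There $\chi<1$, so $\psi(b(s))=s$, where
$$\psi(t)=\frac\epsilon{u_0}\lambda\Big(1-\frac t{u_0\Phi'(1)}\Big).$$
Since $\lambda$ has nonnegative coefficients, for $s\in[1,2]$ we have
$$3=\psi(b(3))=\sum_{i\ge0}|\psi^{(i)}(b(s))|\,\frac{(b(s)-b(3))^i}{i!}.$$
The difference $b(s)-b(3)$ is bounded away from zero, so $\psi''$ and $\psi'''$ are bounded at $b(s)$. The identity $b'''=3(\psi'')^2(b')^5-\psi'''(b')^4$ shows that $H'''=O(1)$ on $[1,2]$.

On an interval of length $z$, approximate $H$ by its quadratic Taylor polynomial. Equivalence of norms on quadratics gives $\int|H'|=O(z^{-1}\int H+z^3)$ on that interval. Summing over intervals of length $z=1/\lceil T^{2/3}\rceil$ yields $\int_1^2|H'|=O(T^{-4/3})$.

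Now cut each dyadic interval of $\mathcal U$ into $\lceil T^{3/4}\rceil$ equal cells $I$. Then
$$\sum_I|I|\max_Ih\le\delta+O(T^{-3/4-4/3})=\delta+o(T^{-2}).\tag{14}$$

**4) A bound in each cell.** For $I=[u_1,u_2]$, put
$$\Delta_I=\ln Q(u_1)-\ln Q(u_2),\qquad\kappa=T^{1/8},\qquad\zeta=(\Delta_I+\kappa)/|I|.$$
Let $u^*$ minimize $\ln Q(u)+\zeta u$ on $I$. Comparison with $u_1$ gives $\zeta(u^*-u_1)\le\Delta_I$. Hence $u^*+\kappa/\zeta\le u_2$, and
$$Q(u^*+t/\zeta)\ge e^{-t}Q(u^*)\qquad(0\le t\le\kappa).$$

In (12), place two marks at $u^*+t/\zeta$ and $u^*+t'/\zeta$, with $0<t,t'<\kappa$ and $e^{-t}+e^{-t'}>1$. Place all other marks above $u_2$. The area of the allowed pairs $(t,t')$ tends to
$$\int_0^\infty-\ln(1-e^{-t})\,dt=\frac{\pi^2}6.\tag{15}$$
Therefore
$$|I|\max_Ih\ge\Big(\frac{\pi^2}{12}-o(1)\Big)\frac{\Phi'''(1-u_2)\,|I|^3}{(\Delta_I+\kappa)^2}.$$
We have $\sum_I(\Delta_I+\kappa)\le T+O(T^{7/8})$. Hölder's inequality and (14) now give
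$$\delta T^2\ge\frac{\pi^2}{12}\Big(\int_{\mathcal U}\Phi'''(1-u)^{1/3}du\Big)^3-o(1).$$
The bounds on $a''$ and $a'''$ justify replacing the Riemann sum by the integral.

**5) The constant.** By the reverse Minkowski inequality for exponent $1/3$, the cube above is at least
$$\sum_d\Phi_d\Big(\int_{\mathcal U}\big[d(d-1)(d-2)(1-u)^{d-3}\big]^{1/3}du\Big)^3.$$
For $d$ in a heavy class, $\mathcal U$ contains $[2^{1-\Gamma}/d,\,2^\Gamma/d]$, and $d\to\infty$. Thus
$$\liminf\delta T^2\ge\frac{\pi^2}{12}\big(1-O(\alpha^{2/3})\big)\Big(\int_{2^{1-\Gamma}}^{2^\Gamma}e^{-t/3}dt\Big)^3.$$
Letting $\alpha\to0$ and $\Gamma\to\infty$ gives $27\pi^2/12=9\pi^2/4$. ∎

## Appendix C: Proof of Lemma 4.1

The binomial series gives $|\gamma_k|=O(k^{-1/3})$ and
$$\xi_k=\frac1{rk}\prod_{j<k}\Big(1-\frac1{rj}\Big),\qquad1-\sum_{j\le k}\xi_j=\prod_{j\le k}\Big(1-\frac1{rj}\Big)=e^{-(\ln k+O(1))/r}.$$
For $k\le\theta^{-4/3}$, we have $\xi_k=\Theta(1/(rk))$ and $\theta|\gamma_k|/r=o(\xi_k)$. The corrections in this range add up to $O(\theta^{1/9}/r)$. So the coefficients are positive, and their sum reaches $\epsilon$ at
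$$\ln N=r\ln\tfrac1{1-\epsilon}+O(1)=\tfrac54L+O(1).$$
Also $r\epsilon\lambda'(0)=1-\theta(\nu+2/3)\le1-\theta$.

For some $\xi'_N\in[0,\xi_N]$,
$$g(y)=\frac\theta r\sum_{k\le N}\gamma_ky^k+\xi'_Ny^N+\sum_{k>N}\xi_ky^k.$$
This is $\frac\theta r(1-(1-y)^\nu)$ plus a series with nonnegative coefficients. Hence $g$ is nondecreasing and $g(y)\ge\theta y/r$. The bound on $G$ follows from $Y(x)\ge\frac12\min\{rx,1\}$.

Since $\int_0^1\xi=1/(r+1)$ and $\int_0^1\gamma\le3$,
$$\delta_0=(r+1)\int_0^1g\le\frac{r+1}r\Big(3\theta+\frac1N\Big)=(3+o(1))\theta.$$

Substitute $u=-r\ln(1-x)$ in (2). The integral is at most $\int du/\sqrt{rG}$, over a range of length $O(L)$. For $u\le L/2$ and $y=1-e^{-u}$,
$$\sum_{k>N}\gamma_ky^k\le y\,\theta^{-1/2}e^{-N\sqrt\theta}=o(\gamma(y)).$$
So in this range $rG\ge(1-o(1))\theta(e^{2u/3}-e^{-\nu u})$. For $u>L/2$, monotonicity gives $rG\ge\theta^{2/3}/2$, and the contribution is $O(L\theta^{-1/3})$. This proves (2). Dominated convergence gives $I_\nu\to3$. ∎

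## Appendix D: Proof of Lemma 4.2

Put $\tau=(x-x')/K$, $x_k=x-k\tau$, $H=\lceil7L/\eta\rceil$ and $\mu=\theta^5$. By Lemma 4.1 and the definition of $G$, for small $\theta$ we have $G(x')\ge\theta^4/2$, $K\le\theta^{-3}$ and $\tau\le\theta^{1/3}$.

We construct tests that assign *ranks* $0,\dots,K$. After stage $k$, a node is unranked with probability exactly $x_k$. A node of rank $k\ge1$ comes with a partial repair tree having at most $Z_k=e^{\eta(k+H)}$ leaves, all of rank zero.

Rank zero means acceptance by $\mathcal A$, with unavailable nodes additionally rejected at random to make the rejection probability exactly $x$. The tree of such a node is the node itself.

**1) Stage $k$.** Call a ranked node *light* if its rank is zero or at most $k-H$, and *heavy* otherwise. We distinguish two kinds of checks.

- A check is *open* if exactly one child is unranked and all others are light.
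- A check is *closed* if all children are ranked, at most two are heavy, and the heavy ranks $j$ satisfy $\sum e^{-\eta(k-j)}\le e^{-\eta}$.

From an unranked node, a *path of length $i$* passes through $i-1$ open checks, always to the unranked child, and ends at a closed check. We search breadth first for a path of length at most $h=\lceil1/\mu\rceil+1$. If one is found, the node receives rank $k$. Its tree is the path together with the trees of the ranked children along it.

The heavy children contribute at most $e^{-\eta}Z_k$ leaves. The light children contribute at most $rh\theta^7Z_k\le(1-e^{-\eta})Z_k$. So the size bound holds.

**2) Success probability.** Let $E_i$ be the event that a node is unranked and has no path of length at most $i$. Put $p_i=\Pr(E_i)$, so that $p_0=x_{k-1}$. Let $z$ be the probability of being light. For $t\in[0,x_{k-1}]$, define
$$Y_t=1-\Pr(\text{closed})-rz^{r-1}(x_{k-1}-t),\qquad F(t)=\epsilon\lambda(Y_t).$$
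The function $F$ is increasing and convex. Unranked nodes are unavailable and their child checks are independent, so $p_{i+1}\le F(p_i)$. We claim that
$$F(t)\le t-\mu\qquad(x_k\le t\le x_{k-1}).\tag{16}$$

To evaluate $Y_t$, give unranked children a provisional heavy rank $k$, with total probability $x_{k-1}-t\le\tau$ per child. All children then have a rank with probability $(1-t)^r$. Let $\omega$ be the conditional probability, given this event, that the check is neither open nor closed. Then $1-Y_t=(1-t)^r(1-\omega)$.

A check counted by $\omega$ has at least three heavy children, or it has two, of ranks $k-a$ and $k-b$, with
$$0\le a,b<H,\qquad e^{-\eta a}+e^{-\eta b}>e^{-\eta}.$$
At most $4H=o(\eta^{-2})$ such pairs have $\min\{a,b\}\le1$. For any other pair, the square with corners $\eta(a-2,b-2)$ and $\eta(a-1,b-1)$ lies in the region measured by (15). There are therefore at most $\pi^2/(6\eta^2)$ other pairs. Hence
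$$\omega\le\Big(\frac{\pi^2}{6\eta^2}+4H\Big)\frac{r^2\tau^2}{2(1-t)^2}+\Big(\frac{rH\tau}{1-t}\Big)^3=(1+o(1))\frac{\pi^2r^2\tau^2}{12\eta^2(1-t)^2}=o(1).$$
By (3),
$$\xi(Y_t)=1-(1-t)(1-\omega)^{1/r}\le t+(1+o(1))(1-\sigma)^2G(x').$$
Also $g(Y_t)\ge G(x')$, because $Y_t\ge Y(x')$. Thus $F(t)\le t-\sigma G(x')$ for small $\theta$, which proves (16).

Let $t_0=x_{k-1}$ and $t_{i+1}=F(t_i)$. This sequence decreases, and $p_i\le t_i$. By (16), $t_{h-1}\le x_k$, so $p_h\le F(x_k)\le x_k-\mu$.

**3) Search cost.** Nodes at depth $i$ are expanded only on $E_i$. Let $n_i$ be the expected number of nodes reached through $i$ open checks, counted on $E_i$. Choose the first check and its unranked child, and require every other child check to fail. This gives
$$n_{i+1}\le\epsilon\lambda'(Y_{p_i})\,rz^{r-1}n_i\le F'(t_i)\,n_i.$$
We have $n_1\le D\le D(t_0-t_1)/\mu$. By convexity, $F'(t_i)(t_{i-1}-t_i)\le t_i-t_{i+1}$. Induction gives $n_i\le D(t_{i-1}-t_i)/\mu$ for $i\ge1$, and so $\sum_in_i\le1+D/\mu$.

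Abort the search after $(1+D/\mu)/\mu$ expansions. By Markov's inequality, this adds at most $\mu$ to the failure probability, which is then at most $x_k$. Discard new ranks at random to make it exactly $x_k$.

An expansion runs the previous stage at no more than $D$ helpers. Each stage therefore multiplies the cost by $e^{O(L)}$ and adds at most $h$ to the depth. Stage $K$ is the required test, since $Kh\le\theta^{-9}$ and $Z_K=e^{\eta K+O(L)}$. ∎

## Appendix E: Proof of Lemma 4.3

Choose $k_0=O(L)$ with $w^22^{k_0}/8\ge\theta^{-10}$, and put $\ell=\lceil32k_0^2/w^2\rceil$. Let $\mathcal F$ describe the tree down to depth $\ell$ and the availability of the nodes at smaller depth.

*Deny* each node at depth $\ell$ independently with probability $a$, and regard the others as repaired. Let $f(a)$ be the probability, given $\mathcal F$, that $v$ cannot be repaired. The test $\mathcal S$ contacts all nodes at depth less than $\ell$, and accepts when $f(x)\le\exp(-\theta^{-10})$.

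The answers of $\mathcal R$ at depth $\ell$ are independent of each other and of $\mathcal F$. Since $f$ is nondecreasing, only the rejection probability of $\mathcal S$ remains to be bounded.

**1) Most repairs survive many denials.** Take $a=x+w/2$. Let $M$ be the least number of further denials that prevent the repair. At depth $\ell$ it is zero or one. At smaller depth it is infinite for an available node. For an unavailable node it is the sum, over the child checks, of the minimum over their children.

Let $\alpha_{k,i}=\Pr(M<2^k)$ at height $i$ above depth $\ell$. Since $\epsilon\lambda\le\xi$, we have $\alpha_{0,i}\le a$.

For $k\ge1$, abbreviate $\alpha=\alpha_{k-1,i}$, $\alpha'=\alpha_{k,i}$, $y=Y(\alpha)$ and $y'=Y(\alpha')$. A sum below $2^k$ has all its terms below $2^k$, and at most one of them reaches $2^{k-1}$. Using $g\ge0$ and $g'\ge0$,
$$\alpha_{k,i+1}\le\epsilon\lambda(y)+\epsilon\lambda'(y)(y'-y)\le\alpha+(1-\alpha)\frac{1-z^r}r,\qquad z=\frac{1-\alpha'}{1-\alpha}.$$
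Since $(1-z^r)/r\le(1-z^2)/2$, it follows that
$$\alpha_{k,i+1}\le\alpha_{k,i}-\tfrac12(\alpha_{k,i}-\alpha_{k-1,i})^2.$$
This also holds trivially when $\alpha=1$.

Sum over $1\le k\le k_0$ and $i<\ell$. For some $i$, the squared differences add up to at most $2k_0/\ell$. By Cauchy–Schwarz and monotonicity in $i$,
$$\alpha_{k_0,\ell}\le a+k_0\sqrt{2/\ell}\le a+w/4.$$
The event $\Pr_a(M\ge2^{k_0}\mid\mathcal F)<w/4$ therefore has probability at most $a+w/2=x+w$.

**2) Outside this event, $\mathcal S$ accepts.** Fix $\mathcal F$ outside the event, so that $\mathbb E_aM\ge w2^{k_0}/4$. If $f\equiv0$, there is nothing to prove. Otherwise $M$ is always finite, and we follow [16].

Let $Z$ count the denied nodes. Both $Z+M$ and $\mathbf 1_{M=0}$ are nondecreasing in the denied set. Harris's correlation inequality gives, for $b\in[x,a]$,
$$b(1-b)f'(b)=\mathrm{Cov}_b(Z,\mathbf 1_{M=0})\ge-\mathrm{Cov}_b(M,\mathbf 1_{M=0})=f(b)\,\mathbb E_bM\ge f(b)\,\mathbb E_aM.$$
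Integration over $[x,a]$ yields $f(x)\le\exp(-w^22^{k_0}/8)\le\exp(-\theta^{-10})$. ∎

## Appendix F: Proof of Theorem 3.3

**1) The main phase.** Suppose that $\mathcal R_j$ finds a tree but rejects. Then the prediction of $\mathcal S$ has failed at some node of depth at most $\theta^{-9}$. A union bound over all such nodes avoids any dependence on how the leaves were chosen. The rejection probability is therefore at most
$$jW+2D^{\theta^{-9}}\exp(-\theta^{-10})\le jW+w,$$
as required.

Let $K_j$ be the value of (3) at stage $j$. The costs $B_j$ of the tests $\mathcal R_j$ satisfy
$$B_j\le D^\ell e^{O(LK_j)}+D^\ell e^{\eta K_j+O(L)}B_{j+1}.$$
Since $G(jW)\ge\theta W/2$,
$$LK_j=O\big(L^{7/2}\sqrt{W/\theta}\big)=o(\theta^{-1/2}).$$
Also, $J$ and $\ln D^\ell$ are polynomial in $L$. Thus $\ln B_1\le\eta\sum_jK_j+o(\theta^{-1/2})$.

Because $G$ is nondecreasing, we can compare the $j$-th term with the integral (2) over $[(j-1)W,jW]$. This gives
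$$\ln B_1\le\Big(\frac{1+2\sigma}{1-\sigma}\cdot\frac{\pi I_\nu}{\sqrt{12}}+o(1)\Big)\theta^{-1/2}.\tag{17}$$

**2) Halving the rejection probability.** Start from $\mathcal R_1$ and $x=2W$. Apply Lemma 4.2 directly to the current repair test with $x'=x/2$, and repeat until $x'<2\theta^3$. Each result is again a repair test.

Each application has $K=O(1+L^{5/2}\sqrt{x/\theta})$. In total, the logarithm of the cost increases by
$$O\big(L^2+L^{7/2}\sqrt{W/\theta}\big)=o(\theta^{-1/2}).$$
We obtain a repair test $\mathcal T_0$ with rejection probability $z_0\le2\theta^3$. Its cost $B_0$ obeys the bound (17).

**3) Removing the remaining failures.** Define $\mathcal T_{k+1}$ at $v$ as follows.

- Contact $v$, and accept if it is available.
- Otherwise, if $v$ has one child check, run $\mathcal T_{k+1}$ recursively at its $r$ helpers.
- If $v$ has several child checks, run $\mathcal T_k$ at all its helpers.

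In the last two cases, accept if all children of some check are accepted.

The recursive calls of $\mathcal T_{k+1}$ form a Galton–Watson tree. Its offspring number is at most $r$, with mean $r\epsilon\lambda'(0)\le1-\theta$. By Hoeffding's inequality, its size $Z$ satisfies $\Pr(Z>s)\le\exp(-2s\theta^2/r^2)$ for integers $s\ge1$.

The rejection probabilities satisfy
$$z_{k+1}\le(1-\theta)z_{k+1}+(rz_k)^2.$$
Thus $r^2z_{k+1}/\theta\le(r^2z_k/\theta)^2$, and $z_k\le\theta^{2^k}$.

Let $C_k$ be the random cost of $\mathcal T_k$, and fix $\rho\ge1$. Given the Galton–Watson tree and the availability and degrees of its nodes, the calls of $\mathcal T_k$ are made on unexamined subtrees. Minkowski's inequality gives
$$\|C_{k+1}\|_{2\rho}\le\|Z\|_{2\rho}\big(1+D\|C_k\|_{2\rho}\big).$$
For small $\theta$, it follows that $\|C_k\|_{2\rho}\le B_0\theta^{-4k}$.

The strategy $\mathcal G$ selects one check of the root. In round $k=0,1,\dots$, it runs $\mathcal T_k$ at all $r$ children of this check, and it stops when all are accepted. Round $k\ge1$ is reached with probability at most $rz_{k-1}$, so the strategy stops almost surely. By the Minkowski and Cauchy–Schwarz inequalities,
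$$\|C_{\mathcal G}\|_\rho\le rB_0+rB_0\sum_{k\ge1}\theta^{-4k}\big(r\theta^{2^{k-1}}\big)^{1/(2\rho)}=B_0\,e^{O_\rho(L)}.$$
For $\rho<1$, use $\|C_{\mathcal G}\|_\rho\le\|C_{\mathcal G}\|_1$.

**4) The constant.** Take $\theta=\delta/(3+\sigma)$. Lemma 4.1 gives $\delta_0\le\delta$ for small $\delta$, and (17) gives
$$\limsup_{\delta\to0}\sqrt\delta\,\ln\|C_{\mathcal G}\|_\rho\le\frac{1+2\sigma}{1-\sigma}\,\pi I_\nu\sqrt{\frac{3+\sigma}{12}}.$$
The right side tends to $3\pi/2$ as $\sigma\to0$ and $\nu\to\infty$. The construction does not depend on $\rho$. Letting $\sigma\to0$ and $\nu\to\infty$ sufficiently slowly with $\delta$ gives one family that works for every fixed $\rho$. ∎

## References

[1] J. L. Massey, "Guessing and entropy," in *Proc. IEEE Int. Symp. Inf. Theory*, 1994, p. 204.

[2] E. Arikan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

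[3] S. S. Arslan and E. Haytaoglu, "Guessing cost: Bounds and applications to data repair in distributed storage," arXiv:2005.06666.

[4] M. Luby, M. Mitzenmacher, A. Shokrollahi and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, no. 2, 2001.

[5] A. Shokrollahi, "New sequences of linear time erasure codes approaching the channel capacity," in *Proc. AAECC-13*, 1999.

[6] H. Park, D. Lee and J. Moon, "LDPC code design for distributed storage: Balancing repair bandwidth, reliability and storage overhead," arXiv:1710.05615.

[7] A. Mazumdar, V. Chandar and G. W. Wornell, "Update-efficiency and local repairability limits for capacity approaching codes," arXiv:1305.3224.

[8] I. Sason and G. Wiechman, "Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel," arXiv:0711.1056.

[9] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

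[10] A. Khandekar and R. J. McEliece, "On the complexity of reliable communication on the erasure channel," in *Proc. IEEE Int. Symp. Inf. Theory*, 2001.

[11] A. Montanari and G. Semerjian, "On the dynamics of the glass transition on Bethe lattices," arXiv:cond-mat/0509366.

[12] A. Auffinger and D. Cable, "Pemantle's min-plus binary tree," arXiv:1709.07849.

[13] M. Mézard and A. Montanari, *Information, Physics, and Computation*. Oxford University Press, 2009.

[14] J. Esparza, S. Kiefer and M. Luttenberger, "Newtonian program analysis," *J. ACM*, vol. 57, no. 6, 2010.

[15] P. Beame and T. Pitassi, "Simplified and improved resolution lower bounds," in *Proc. IEEE FOCS*, 1996.

[16] G. R. Grimmett and M. S. T. Piza, "Decay of correlations in random-cluster models," *Commun. Math. Phys.*, vol. 189, 1997.

[17] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.
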